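\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\setlist{noitemsep,topsep=3pt}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\demo}{\hfill$\triangle$}
\newcommand{\act}[1]{\mathsf{#1}}

\begin{document}

\title{The Continuous-Time Limit of POMDPs\\ with Stage Duration and Random Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

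\begin{abstract}
In a finite POMDP with stage duration $h$, the probabilities of leaving a state are multiplied by $h$. For deterministic signals, Novikov proved that the asymptotic value $V(h)$ is monotone, so that it converges as $h\to0$. We study random signals. Suppose that, under each action, the states emit fully supported and pairwise distinct signal laws. With at least two signals, almost every signalling function has this property. For arbitrary controlled transitions, we prove that
\[
V(h)=v-c\,h\log(1/h)+o\big(h\log(1/h)\big),
\]
and we determine $v$ and $c$. The limit $v$ does not depend on the signal laws, yet it can be strictly smaller than the value under full observation. If either assumption on the laws is dropped, the limit may fail to exist. Moreover, for action-independent signals, a family of signal laws guarantees convergence in every finite POMDP if and only if its members have pairwise disjoint supports.
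\end{abstract}

\tableofcontents

\bigskip
\noindent\textbf{Note:} Definitions and remarks close with the symbol $\triangle$.

\section{Introduction}

\textbf{Partially observable Markov decision processes (POMDPs)} model a decision maker who controls a finite Markov chain and sees it only through signals. The discounted value has a limit as he becomes patient \cite{RSV02}. This limit, the asymptotic value, cannot be approximated by any algorithm in general \cite{MHC03}.

\textbf{Stage duration} was introduced by Neyman \cite{Ney13} to link discrete and continuous time. Decisions are taken every $h$ units of time, and the discount rate and the probabilities of changing state are scaled by $h$. Write $V_\lambda(h)$ for the discounted value and $V(h)=\lim_{\lambda\to0}V_\lambda(h)$. Earlier work falls into two groups.
\begin{enumerate}
\item The limit $h\to0$ at a fixed discount rate is studied in \cite{Ney13,SV16} for an observed state, and in \cite{Sor18,Nov24} for a hidden state.
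\item The function $V(h)$ is studied by Novikov \cite{Nov26}. When the signal is a deterministic function of the state, he shows by a mimicking argument that $V$ is nondecreasing. Hence the continuous-time limit $\lim_{h\to0}V(h)$ exists.
\end{enumerate}
Novikov also shows that monotonicity fails for random signals \cite[\S5.3]{Nov26}. The existence of the limit is therefore left unsettled in the usual POMDP model, where observations are noisy.

The \textbf{aim of this paper} is to decide whether that limit exists, and to compute it. There is a natural guess. When $h$ is small, many signals arrive between two changes of state. If different states emit different laws, the state is known most of the time, and $V(h)$ should approach the value under full observation. This guess is wrong in two ways: the limit can be a different number, and it need not exist.

Call the signalling function \emph{regular} if, under each action, the signal laws of the states have full support and are pairwise distinct. Our main result, Theorem~\ref{th1}, states that in the regular case
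\[
V(h)=v(p_1)-c(p_1)\,h\log(1/h)+o\big(h\log(1/h)\big),
\]
where $p_1$ is the initial law. No ergodicity or connectivity is assumed. The function $v$ is the value of a fully observed problem with one restriction: the play must end in a set of states that is closed under \emph{all} the actions still in use. The function $c$ solves a second finite control problem, whose costs are ratios of regrets to Kullback--Leibler divergences.

For regular signals, the theorem has three consequences.
\begin{enumerate}
\item Corollary~\ref{co1}: both iterated limits of $V_\lambda(h)$ exist, and they can differ. The question of their equality is raised in \cite[\S1]{Nov26}, in the setting of deterministic signals.
\item Corollary~\ref{co2}: comparing the continuous-time limit with a threshold is NP-complete.
\item Corollary~\ref{co3}: at order $h\log(1/h)$, action-independent signalling functions are ranked exactly by their matrices of divergences.
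\end{enumerate}
We also prove two negative results. They show that neither half of regularity can be removed.
\begin{enumerate}
\item Theorem~\ref{th2} is a converse to Novikov's convergence result. From \emph{any} two distinct signal laws with intersecting supports, one can build a nine-state POMDP in which $V(h)$ oscillates over almost the whole range of payoffs.
\item Theorem~\ref{th3} gives a POMDP without a continuous-time limit in which all states emit distinct laws.
\end{enumerate}

Our results and methods relate to earlier work as follows.
\begin{enumerate}
\item Khasminskii and Zeitouni \cite{KZ96} found the order $h\log(1/h)$ and the exact constant for the error of filtering an \emph{uncontrolled ergodic} chain; see also \cite{Gol00}. For finite signal sets, their formula is a special case of Theorem~\ref{th1} (see \S\ref{s:unc}). In our setting an error moves the state, possibly for good. This changes both terms of the expansion.
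\item Splitting a long-run problem into end components and a reachability problem is classical under full observation \cite{deA97}. Asadi, Chatterjee and Lurie \cite{ACL26} use such a splitting to approximate the value of revealing POMDPs, where the state is sometimes observed exactly. Regular signals never rule out a state.
\item The change of measure in Lemma~\ref{l:delay} and the window-limited test in \S\ref{s:constr} come from change-point detection \cite{Lai98}. Choosing actions for their information goes back to \cite{Che59}, and ratios of regret to divergence to \cite{LR85}.
\item The counterexamples use two known devices. Optimization over a geometric grid produces oscillations, as in Ziliotto's two-player example \cite{Zil16}. Repeated rounds amplify a ratio of small probabilities, as for probabilistic automata \cite{GO10}.
\end{enumerate}

\section{POMDPs with stage duration and random signals}

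A POMDP is a tuple $(\Omega,A,S,f,g,P,p_1)$. The sets $\Omega$, $A$, $S$ of states, actions and signals are finite. The payoff is $g:\Omega\times A\to\R$, the transition is $P:\Omega\times A\to\Delta(\Omega)$, and $p_1$ is the law of the first state. We call $f:\Omega\times A\to\Delta(S)$ the \emph{sensor}.

\begin{definition}[cf.\ \cite{Ney13,Nov26}]
Let $h\in(0,1]$. At stage $n\ge1$ of the POMDP $G_h$, the decision maker sees a signal $s_n\sim f(\cdot\mid\omega_n,a_{n-1})$, where $a_0$ is a fixed action. He chooses $a_n$ on the basis of his past signals and actions, and earns the unobserved payoff $g(\omega_n,a_n)$. With probability $h$ a clock \emph{rings}, and $\omega_{n+1}\sim P(\cdot\mid\omega_n,a_n)$. Otherwise $\omega_{n+1}=\omega_n$. We set
\[
V_\lambda(h)=\sup_\sigma\E_\sigma\sum_{n\ge1}\lambda h(1-\lambda h)^{n-1}g(\omega_n,a_n),\qquad
R(\sigma,h)=\liminf_{T\to\infty}\E_\sigma\frac1T\sum_{n\le T}g(\omega_n,a_n),
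\]
and $V(h)=\lim_{\lambda\to0}V_\lambda(h)$. \demo
\end{definition}

The random signals of \cite[\S5.3]{Nov26} are the case where $f$ does not depend on the action.

A \emph{finite-memory strategy} keeps a variable $m_n$ in a finite set. Here $m_1$ is a function of $s_1$, $m_{n+1}$ is a function of $(m_n,s_{n+1})$, and $a_n$ is a function of $m_n$. Such a strategy is pure, and it makes $(\omega_n,m_n)$ a finite Markov chain. We use the following published results.

\begin{fact}[\cite{RSV02,CSZ22}]\label{fact}
The limit $V(h)$ exists and equals $\sup_\sigma R(\sigma,h)$. The supremum is unchanged if it is restricted to finite-memory strategies.
\end{fact}

(The model of \cite{CSZ22} has no initial signal. Apply its theorem to each posterior after $s_1$.)

\begin{definition}
The sensor is \emph{positive} if $f(s\mid i,a)>0$ for all $s,i,a$. It is \emph{separating} if $f(\cdot\mid i,a)\ne f(\cdot\mid j,a)$ for all $a$ and all $i\ne j$. It is \emph{regular} if it has both properties. In that case, for $i\neq j$,
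\[
D_a(j\|i):=\sum_s f(s\mid j,a)\log\frac{f(s\mid j,a)}{f(s\mid i,a)}
\]
is positive and finite. \demo
\end{definition}

If $|S|\ge2$, the regular sensors form an open set of full measure.

For $u:\Omega\to\R$, write $u(p)=\sum_ip(i)u(i)$ and
\[
L_au(i)=\sum_jP(j\mid i,a)\big(u(j)-u(i)\big).
\]
Let $\G_n$ be the $\sigma$-field generated by $(\omega_k,s_k,a_k)_{k<n}$ and $\omega_n$. Stopping times refer to this filtration. For every strategy and every stopping time $\tau$ of finite mean,
\begin{equation}\label{dynkin}
\E\,u(\omega_\tau)-u(p_1)=h\,\E\sum_{n<\tau}L_{a_n}u(\omega_n).
\end{equation}
We say that there is a \emph{jump} at stage $n$ if $\omega_{n+1}\ne\omega_n$.

\section{Main results}

We first define the two coefficients of the expansion. Lemmas~\ref{l:comp} and~\ref{l:vc} show that they are well defined.

\begin{definition}[The limit]\label{d:v}
A \emph{component} is a pair $E=(C,B)$ of nonempty sets $C\subset\Omega$, $B\subset A$ such that:
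\begin{enumerate}
\item $P(C\mid i,a)=1$ for all $(i,a)\in C\times B$;
\item the graph on $C$ with an edge $i\to j$ whenever $P(j\mid i,a)>0$ for some $a\in B$ is strongly connected.
\end{enumerate}
Let $\X(E)$ be the polytope of those $x\in\Delta(C\times B)$ for which $\sum_{i,a}x(i,a)L_au(i)=0$ for all $u$. Set
\[
\gamma(E)=\max_{x\in\X(E)}\langle g,x\rangle,\qquad\text{where }\langle g,x\rangle=\sum_{i,a}g(i,a)x(i,a),
\]
and let $\X^*(E)$ be the set of maximizers. We denote by $v:\Omega\to\R$ the smallest function such that
\begin{equation}\label{defv}
L_av\le0\ \text{ for all }a\in A,\qquad v\ge\gamma(E)\text{ on }C\ \text{ for every component }E=(C,B).
\end{equation}
A component is \emph{tight} if $v=\gamma(E)$ on $C$. \demo
\end{definition}

Unlike the usual end components, a component has the same action set in all its states. Note that $v$ does not involve the sensor.

\begin{definition}[The second coefficient]\label{d:c}
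Let $f$ be regular. Given a function $\rho(i,a)$ and sets of actions $H(i)$, put
\begin{equation}\label{defr}
k(i,j)=\min_{a'\in H(i)}\frac{\rho(j,a')}{D_{a'}(j\|i)},\qquad
r[\rho,H](i,a)=\sum_{j\ne i}P(j\mid i,a)\,k(i,j),
\end{equation}
with $k(i,j)=0$ if $H(i)$ is empty.
\begin{enumerate}
\item Let $E=(C,B)$ be a component. Let $B^*(i)$ be the set of actions $a$ with $x(i,a)>0$ for some $x\in\X^*(E)$. For $b\in\R^C$, define on $C\times B$
\[
\rho_b(i,a)=\gamma(E)-g(i,a)-L_ab(i),\qquad r_b=r[\rho_b,B^*].
\]
Set
\[
\kappa(E)=\max_{b\,:\,\rho_b\ge0}\ \min_{x\in\X^*(E)}\langle r_b,x\rangle.
\]
\item Let $\bar\rho(i,a)=-L_av(i)$, $\bar A(i)=\{a:L_av(i)=0\}$ and $\bar r=r[\bar\rho,\bar A]$. We denote by $c:\Omega\to\R$ the largest function such that
\begin{equation}\label{defc}
\bar r(i,a)+L_ac(i)\ge0\ \text{ for }a\in\bar A(i),\qquad c\le\kappa(E)\text{ on }C\ \text{ for every tight }E=(C,B).
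\end{equation}
\end{enumerate}
\demo
\end{definition}

\begin{theorem}\label{th1}
Consider a POMDP with a regular sensor. Then $V(h)\le v(p_1)$ for all $h\in(0,1)$, and
\[
V(h)=v(p_1)-c(p_1)\,h\log(1/h)+o\big(h\log(1/h)\big)\qquad\text{as }h\to0.
\]
\end{theorem}

\begin{remark}
Thus the continuous-time limit is the supremum of $V$ on $(0,1)$. For deterministic signals it is the infimum \cite{Nov26}. \demo
\end{remark}

\begin{remark}[Meaning of \eqref{defr}]
Think of $\rho$ as a regret, and of $H(i)$ as the actions that are harmless in state $i$. After a jump from $i$ to $j$, the decision maker must collect $\log(1/h)$ units of information before he can afford an action outside $H(i)$. Meanwhile he may use any action of $H(i)$. The best price per unit of information is then $k(i,j)$. \demo
\end{remark}

Let $v^{\rm full}(i)$ be the asymptotic value of the fully observed problem $(\Omega,A,g,P)$ started at $i$.

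\begin{corollary}\label{co1}
For a regular sensor,
\[
\lim_{h\to0}\lim_{\lambda\to0}V_\lambda(h)=v(p_1),\qquad \lim_{\lambda\to0}\lim_{h\to0}V_\lambda(h)=v^{\rm full}(p_1).
\]
There is a three-state example in which these numbers are $0$ and $1$ for every regular sensor.
\end{corollary}

\begin{corollary}\label{co2}
Given a POMDP with rational data and a regular sensor, and a rational $q$, it is NP-complete to decide whether $\lim_{h\to0}V(h)\ge q$.
\end{corollary}

\begin{corollary}\label{co3}
Let $f,f'$ be regular action-independent sensors on $\Omega$, with divergences $D,D'$ and coefficients $c,c'$. Then $c(p_1)\le c'(p_1)$ for all $(A,g,P,p_1)$ if and only if $D(j\|i)\ge D'(j\|i)$ for all $i\ne j$.
\end{corollary}

\begin{theorem}\label{th2}
For $\mathcal F\subset\Delta(S)$, the following are equivalent.
\begin{enumerate}[(i)]
\item The limit $\lim_{h\to0}V(h)$ exists in every POMDP whose sensor is action-independent with values in $\mathcal F$.
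\item Distinct members of $\mathcal F$ have disjoint supports.
\end{enumerate}
More precisely, let $\mu\ne\nu$ have intersecting supports and let $\delta\in(0,1)$. There is a nine-state POMDP with payoffs in $\{0,1\}$, in which one state emits $\nu$ and all others emit $\mu$, such that
\[
\liminf_{h\to0}V(h)\le\delta,\qquad\limsup_{h\to0}V(h)\ge1-\delta.
\]
\end{theorem}

Taking $\mu,\nu$ with full support shows that positivity alone does not give convergence. Separation alone does not either.

\begin{theorem}\label{th3}
There is a POMDP with thirteen states, two actions and a separating action-independent sensor such that
\[
\liminf_{h\to0}V(h)\le\frac1{125}<\frac1{39}\le\limsup_{h\to0}V(h).
\]
\end{theorem}

\section{Proof of Theorem~\ref{th1}}

In this section the sensor is regular and $\delta\in(0,1/4)$ is fixed. We assume $|\Omega|\ge2$, the other case being trivial. Write
\[
\ell=\log(1/h),\qquad\eps=h\ell,\qquad M=\lceil\sqrt\ell\,\rceil,\qquad N=\lceil\ell^2\rceil.
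\]
The letter $K$ denotes positive constants that may change from line to line. These constants, the terms $o(\cdot)$ and the meaning of ``small $h$'' may depend on the data of the POMDP, on the functions $\rho$ under discussion and on $\delta$. They never depend on the strategy, the initial law, $a_0$ or the stage.

\subsection{Construction of the strategy}\label{s:constr}

For states $i,j$ and stages $u\le n$, define the log-likelihood ratio
\[
Z^{j,i}_{u,n}=\sum_{t=u}^n\log\frac{f(s_t\mid j,a_{t-1})}{f(s_t\mid i,a_{t-1})}.
\]

\begin{definition}[Estimators]
The \emph{fast estimate} $y_n$ is a state $i$ maximizing the likelihood $\prod_tf(s_t\mid i,a_{t-1})$ of the last $M$ signals (of all signals if $n<M$). For $n\ge N$, let $y'_n$ maximize the likelihood of the last $N$ signals. Ties are broken in a fixed order. The \emph{cautious estimate} is
\[
z_n=\begin{cases}
y_n,&\text{if }n<N,\text{ or if }Z^{y_n,y_n'}_{u,n}\ge\ell+\log N\text{ for some }u\in(n-N,n];\\
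y'_n,&\text{otherwise.}
\end{cases}
\]
\demo
\end{definition}

\begin{definition}[Tracking]
A triple $(\rho,H,\pi)$, with $\pi:\Omega\to A$, is \emph{admissible} if $\rho\ge0$, every $H(i)$ is nonempty, and $\rho(i,a)=0$ for all $a\in H(i)\cup\{\pi(i)\}$. Its \emph{tracking strategy} plays $\pi(z_n)$ if $y_n=z_n$. Otherwise it plays a fixed action of $H(z_n)$ that attains the minimum in $k(z_n,y_n)$. This strategy has finite memory. \demo
\end{definition}

\begin{remark}[Why two estimates are used]
The fast estimate makes too many errors to be trusted. It only selects among actions that are harmless in state $z_n$, so its errors cause no regret while $z_n$ is correct. \demo
\end{remark}

Our final strategy has two phases. It first tracks a policy that leads to a good component. It then commits to this component and tracks a second policy inside it.

\subsection{Proof of Theorem~\ref{th1} and Corollaries~\ref{co1}--\ref{co3} modulo technical lemmas}

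The first two lemmas supply the two policies.

\begin{lemma}\label{l:comp}
Let $E=(C,B)$ be a component. The maximum defining $\kappa(E)$ is attained, and $\kappa(E)\ge0$. There are $b\in\R^C$ and $\pi:C\to B$ such that:
\begin{enumerate}[(a)]
\item $\rho_b\ge0$, and $\rho_b(i,\pi(i))=0$ for all $i\in C$;
\item every $x\in\X(E)$ carried by the graph of $\pi$ lies in $\X^*(E)$ and satisfies $\langle r_b,x\rangle\le\kappa(E)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:vc}
The functions $v$ and $c$ exist, and $c\geq0$. If $E=(C,B)$ is not tight, then $v>\gamma(E)$ on $C$. There are a set $F\subset\Omega$, components $E_i=(C_i,B_i)$ for $i\in F$, and a map $\bar\pi:\Omega\to A$ such that:
\begin{enumerate}[(a)]
\item for $i\in F$, we have $i\in C_i\subset F$ and $\bar\pi(i)\in B_i$, and on $C_i$ we have $v=\gamma(E_i)$ and $c=\kappa(E_i)$;
\item for all $i$, we have $\bar\pi(i)\in\bar A(i)$ and $\bar r(i,\bar\pi(i))+L_{\bar\pi(i)}c(i)=0$;
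\item the chain with transitions $P(\cdot\mid i,\bar\pi(i))$ reaches $F$ almost surely from every state.
\end{enumerate}
\end{lemma}

The next two lemmas limit what a strategy can achieve.

\begin{lemma}\label{l:rec}
Let $h<1$ and fix a finite-memory strategy. For each recurrent class of $(\omega_n,m_n)$, the states and actions occurring in it form a component $E$. The stationary law of $(\omega_n,a_n)$ in the class belongs to $\X(E)$.
\end{lemma}

\begin{lemma}\label{l:delay}
Let $\rho\ge0$, let $H$ be arbitrary, and let $r=r[\rho,H]$. For small $h$, every strategy and every $T$,
\[
(1-3\delta)\,\eps\,\E\sum_{n\le T}r(\omega_n,a_n)\le\E\sum_{n\le T+N}\Big(\rho(\omega_n,a_n)+h^{\delta/2}\,\one\{a_n\notin H(\omega_n)\}\Big).
\]
\end{lemma}

The last two lemmas describe the tracking strategy.

\begin{lemma}\label{l:track}
\leavevmode
\begin{enumerate}[(a)]
\item Under every strategy, $\P(y_n\ne\omega_n\text{ or }z_n\ne\omega_n\mid\G_{n-N+1})=o(1/N)$ for $n\ge N$.
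\item Let $(\rho,H,\pi)$ be admissible and $r=r[\rho,H]$. Under its tracking strategy, for small $h$ and every stopping time $\tau$ of finite mean,
\[
\E\sum_{n<\tau}\rho(\omega_n,a_n)\le(1+\delta)\,\eps\,\E\sum_{n<\tau}r(\omega_n,a_n)+K\sqrt\ell\,(1+h\,\E\tau).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:commit}
Consider the tracking strategy of $(\bar\rho,\bar A,\bar\pi)$. Let $\tau$ be the first stage $n>N$ for which some state $\iota\in F$ satisfies $y_t=z_t=\iota$ for all $t\in[n-N,n-1]$. Then $\E\tau=O(1/h)$ and $\P(\omega_\tau\notin C_\iota)=o(h)$.
\end{lemma}

A component $(C,B)$ is itself a POMDP with a regular sensor, so Lemmas~\ref{l:delay} and~\ref{l:track} apply inside it. We will also use the identity
\begin{equation}\label{gap}
\langle\rho_b,x\rangle=\gamma(E)-\langle g,x\rangle\qquad\text{for all }x\in\X(E)\text{ and }b\in\R^C.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th1}]
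\emph{Step 1: the bound $V(h)\le v(p_1)$.} Let $h<1$ and let $\sigma$ have finite memory. By Lemma~\ref{l:rec}, each recurrent class has a component $E=(C,B)$ and an average payoff $\langle g,x\rangle$ with $x\in\X(E)$. Suppose that $\phi:\Omega\to\R$ satisfies
\begin{equation}\label{major}
\langle g,x\rangle\le\min_C\phi\qquad\text{for every recurrent class.}
\end{equation}
The chain ends in a recurrent class, so $R(\sigma,h)\le\liminf_n\E\,\phi(\omega_n)$. By \eqref{defv}, the function $v$ satisfies \eqref{major}, and $\E\,v(\omega_n)\le v(p_1)$. Fact~\ref{fact} gives $V(h)\le v(p_1)$.

\emph{Step 2: the loss in a recurrent class.} Put $\theta=(1-4\delta)\eps$ and $\phi=v-\theta c$. We check \eqref{major} for small $h$. If $E$ is not tight, it follows from $v>\gamma(E)$ on $C$. Suppose that $E$ is tight, and let $d=\gamma(E)-\langle g,x\rangle$. Decomposing $x$ over the vertices of $\X(E)$ gives
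\[
x=(1-t)x^*+tx',\qquad x^*\in\X^*(E),\quad x'\in\X(E),\quad 0\le t\le\min(1,Kd).
\]
Let $b$ attain the maximum defining $\kappa(E)$. Then $\langle r_b,x\rangle\ge(1-t)\kappa(E)$, and $x$ gives mass at most $t$ to the pairs with $a\notin B^*(i)$. Start the chain in the class and apply Lemma~\ref{l:delay} inside $E$ to $(\rho_b,B^*)$. Divide by $T$, let $T\to\infty$, and use \eqref{gap}. We obtain
\[
(1-3\delta)\,\eps\,(1-Kd)\,\kappa(E)\le(1+Kh^{\delta/2})\,d.
\]
Hence $d\ge\theta\kappa(E)$ for small $h$. Since $c\le\kappa(E)$ on $C$, this proves \eqref{major}.

\emph{Step 3: the loss on the way.} Let $\Sigma_\rho=\E\sum_{n\ge1}\bar\rho(\omega_n,a_n)$ and $\Sigma_r=\E\sum_{n\ge1}\bar r(\omega_n,a_n)$. The first sum is finite, by \eqref{dynkin} applied to $v$. Since $\one\{a\notin\bar A(i)\}\le K\bar\rho(i,a)$, Lemma~\ref{l:delay} gives
\[
(1-3\delta)\,\eps\,\Sigma_r\le(1+Kh^{\delta/2})\,\Sigma_\rho.
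\]
By \eqref{defc}, $-L_ac(i)\le\bar r(i,a)+K\bar\rho(i,a)$ for all $(i,a)$. Therefore \eqref{dynkin} yields, for small $h$,
\[
\limsup_n\E\,\phi(\omega_n)-\phi(p_1)\le h\,\Sigma_\rho\Big(-1+K\theta+\frac{1-4\delta}{1-3\delta}\,(1+Kh^{\delta/2})\Big)\le0.
\]
The threshold on $h$ does not depend on $\sigma$. With Steps 1 and 2, this gives
\begin{equation}\label{upper}
V(h)\le v(p_1)-(1-4\delta)\,\eps\,c(p_1).
\end{equation}

\emph{Step 4: playing inside a component.} Fix $E=(C,B)$ and take $b,\pi$ from Lemma~\ref{l:comp}. Let $H(i)=B^*(i)$ if this set is nonempty, and $H(i)=\{\pi(i)\}$ otherwise. By \eqref{gap}, $\rho_b(i,\cdot)$ vanishes on $B^*(i)$. So $(\rho_b,H,\pi)$ is admissible inside $E$. Let $\sigma_E$ be its tracking strategy and let $r=r[\rho_b,H]$. Note that $r=r_b$ on the support of every element of $\X^*(E)$.

Start from any state of $C$. The expected frequencies of the state-action pairs converge to some $x^h\in\X(E)$. By \eqref{gap} and Lemma~\ref{l:track}(b) with deterministic $\tau\to\infty$,
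\[
\gamma(E)-R(\sigma_E,h)\le(1+\delta)\,\eps\,\langle r,x^h\rangle+Kh\sqrt\ell.
\]
By Lemma~\ref{l:track}(a), every limit point of $x^h$ as $h\to0$ is carried by the graph of $\pi$. Lemma~\ref{l:comp}(b) then gives
\begin{equation}\label{inside}
R(\sigma_E,h)\ge\gamma(E)-(1+\delta)\,\eps\,\kappa(E)-o(\eps).
\end{equation}

\emph{Step 5: the full strategy.} Let $\sigma$ follow the tracking strategy of $(\bar\rho,\bar A,\bar\pi)$ before the stage $\tau$ of Lemma~\ref{l:commit}. At stage $\tau$ it starts $\sigma_{E_\iota}$. By \eqref{inside}, Lemma~\ref{l:vc}(a) and Lemma~\ref{l:commit},
\[
R(\sigma,h)\ge\E\,v(\omega_\tau)-(1+\delta)\,\eps\,\E\,c(\omega_\tau)-o(\eps).
\]
By \eqref{dynkin} and Lemma~\ref{l:track}(b),
\[
v(p_1)-\E\,v(\omega_\tau)\le(1+\delta)\,\eps\,h\,\E\sum_{n<\tau}\bar r(\omega_n,a_n)+O(h\sqrt\ell).
\]
By Lemma~\ref{l:track}(a), the expected number of stages $n<\tau$ with $a_n\ne\bar\pi(\omega_n)$ is at most $N+o(1)\E\tau=o(1/h)$. Thus \eqref{dynkin} and Lemma~\ref{l:vc}(b) give
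\[
h\,\E\sum_{n<\tau}\bar r(\omega_n,a_n)=c(p_1)-\E\,c(\omega_\tau)+o(1).
\]
The last three displays imply $V(h)\ge v(p_1)-(1+\delta)\eps\,c(p_1)-o(\eps)$. Since $\delta$ is arbitrary, this and \eqref{upper} prove the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co1}]
The first limit is given by Theorem~\ref{th1}. Fix $\lambda$, let $u$ solve $\lambda u=\max_a(\lambda g(\cdot,a)+L_au)$, and let $\pi$ select a maximizer. Put $\rho(i,a)=\lambda u(i)-\lambda g(i,a)-L_au(i)\ge0$. Telescoping $(1-\lambda h)^{n-1}\E\,u(\omega_n)$ shows that the discounted payoff of any strategy is
\[
u(p_1)-h\sum_{n\ge1}(1-\lambda h)^{n-1}\E\,\rho(\omega_n,a_n)+O(h).
\]
For the strategy $a_n=\pi(y_n)$, the middle term tends to $0$ by Lemma~\ref{l:track}(a). Hence $V_\lambda(h)\to u(p_1)$. The function $u$ is the fully observed value with discount $\lambda/(1+\lambda)$, so it tends to $v^{\rm full}$ as $\lambda\to0$.

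For the example, take the dynamics of \cite[Example~1]{Nov26}. Action $a$ sends $1\to2\to3$, action $b$ sends $2\to1\to3$, and state $3$ is absorbing. The payoff is $0$ in state $3$ and $1$ elsewhere, and the initial state is $1$. Clearly $v^{\rm full}(1)=1$. Every component has $C=\{3\}$, so $v=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co2}]
A certificate lists at most $|\Omega|$ components. One checks them, computes their values $\gamma$ by linear programming, and minimizes $u(p_1)$ subject to $u\ge\min g$ and to \eqref{defv} for the listed components only. The result is at most $v(p_1)$. Equality holds if the list contains a best component through each state that lies in a component. So the problem is in NP.

For hardness, take a graph on $\{1,\dots,n\}$ with independence number $\alpha$. The states are $o_1,\dots,o_n$ (indexed cyclically), the vertices, and an absorbing state $\bot$. The actions are $0,\dots,n$. From $o_k$, action $k$ leads to vertex $k$, and the other actions lead to $o_{k+1}$. From vertex $k$, an action adjacent to $k$ leads to $\bot$, and the other actions lead to $o_{k+1}$. The payoff is $1$ at vertices and $0$ elsewhere. Use any simple regular sensor, and start at $o_1$.

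In a component with $C\neq\{\bot\}$, the set $I=B\setminus\{0\}$ is independent and $C=\{o_1,\dots,o_n\}\cup I$. Every independent set arises in this way, and $\gamma=|I|/(n+|I|)$. Hence $v(o_1)=\alpha/(n+\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co3}]
The quantities $\bar r$ and $\kappa(E)$, and therefore $c$, are nonincreasing in each divergence. Conversely, fix $i\ne j$ and $t>0$. Let $A=\{i,j\}$, and let both actions send $i$ to $j$ and all other states to $i$. Put $g(j,i)=-1$, $g(i,j)=-t$, and $g=0$ otherwise. The only tight component is $(\{i,j\},A)$, and $\rho_b\ge0$ forces $b$ to be constant. Thus $2c(i)=1/D(j\|i)+t/D(i\|j)$. Let $t\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:comp}}

\begin{proof}
Suppose that $L_au\le\Lambda$ on $C\times B$, where $\Lambda\ge0$, and normalize $\min u=0$. Along each edge we have $P(j\mid i,a)u(j)\le u(i)+\Lambda$. Strong connectivity gives
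\begin{equation}\label{span}
\max u-\min u\le K_E\Lambda,
\end{equation}
with $K_E$ depending only on the transitions in $E$. So $\{b:\rho_b\ge0\}$ is compact modulo constants. On this set $r_b\ge0$, and $r_b$ is continuous in $b$ on all of $\R^C$. The claims about $\kappa(E)$ therefore follow once (a) is proved.

Let $\Lambda=2(\|g\|_\infty+1)$ and $\mathcal K=[0,K_E\Lambda]^C$. Take $t>0$ so small that $t\|r_b\|_\infty\le1$ on $\mathcal K$. For $\lambda>0$ and $b\in\mathcal K$, consider the equation
\[
\lambda u(i)=\max_{a\in B}\big(g(i,a)-t\,r_b(i,a)+L_au(i)\big),\qquad i\in C.
\]
By contraction, it has a unique solution, which is continuous in $b$ and satisfies $\|\lambda u\|_\infty\le\Lambda/2$. Then $L_au\le\Lambda$, so $u-\min u\in\mathcal K$ by \eqref{span}. Brouwer's theorem gives a fixed point of $b\mapsto u-\min u$. Letting $\lambda\to0$ along a subsequence, we obtain $b_t\in\mathcal K$ and a constant $\gamma_t$ with
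\begin{equation}\label{bell}
\gamma_t=\max_{a\in B}\big(g(i,a)-t\,r_{b_t}(i,a)+L_ab_t(i)\big),\qquad i\in C.
\end{equation}
Let $\pi_t$ select a maximizer. Integration against $x\in\X(E)$ gives
\begin{equation}\label{bell2}
\gamma_t\ge\langle g-t\,r_{b_t},x\rangle,\quad\text{with equality if $x$ is carried by the graph of }\pi_t.
\end{equation}
Such an $x$ exists, so $\gamma_t\to\gamma(E)$ as $t\to0$.

Choose a sequence $t\to0$ along which $\pi_t=\pi$ is constant and $b_t\to b$. Then \eqref{bell} gives (a). Let $x\in\X(E)$ be carried by the graph of $\pi$. By (a) and \eqref{gap}, $x\in\X^*(E)$. For any $x'\in\X^*(E)$, \eqref{bell2} gives $\langle r_{b_t},x\rangle\le\langle r_{b_t},x'\rangle$. In the limit, $\langle r_b,x\rangle\le\min_{x'\in\X^*(E)}\langle r_b,x'\rangle\le\kappa(E)$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:vc}}

\begin{proof}
The constant $\max g$ satisfies \eqref{defv}. Let $u$ be any solution of \eqref{defv} and let $a\in A$. The set of minimizers of $u$ is closed under $a$, so it contains a recurrent class $C$ of this action. Since $(C,\{a\})$ is a component, $u\ge\min g$. The pointwise infimum of all solutions is again a solution. So $v$ exists.

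Let $E=(C,B)$ be a component with $v(i)=\gamma(E)$ for some $i\in C$. Then $i$ minimizes $v$ on $C$. Since $L_av\le0$, the minimum propagates along edges, so $E$ is tight. In that case $\bar\rho=0$ on $C\times B$, and hence $\bar r=0$ on $C\times B$.

Let $U$ be the set of states from which no tight component can be reached using actions of the sets $\bar A(\cdot)$. For small $t>0$, the function $v-t\one_U$ satisfies \eqref{defv}. Indeed, $L_a\one_U(i)\ge0$ if $i\notin U$, we have $L_a\one_U(i)=0$ if $i\in U$ and $a\in\bar A(i)$, and all remaining constraints at states of $U$ are strict. By minimality of $v$, the set $U$ is empty.

Thus some stationary policy using the sets $\bar A(\cdot)$ reaches a tight component in finite expected time. Every solution of \eqref{defc} is at most $\max_E\kappa(E)$ plus the expected sum of $\bar r$ until that time. The zero function is a solution, and the pointwise supremum of all solutions is a solution. So $c$ exists and $c\ge0$.

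Let $E=(C,B)$ be tight. Then $c\le\kappa(E)$ on $C$ and $L_ac\ge0$ on $C\times B$. So if $c=\kappa(E)$ at one state of $C$, the same holds on all of $C$. Let $F$ be the union of the state sets of the tight components with this property. For $i\in F$, choose such a component $E_i$ through $i$, and any $\bar\pi(i)\in B_i$. This gives (a), and it gives (b) on $F$.

Finally, let $U'$ be the set of states from which $F$ cannot be reached using pairs $(i,a)$ with $a\in\bar A(i)$ and $\bar r(i,a)+L_ac(i)=0$. As above, $c+t\one_{U'}$ satisfies \eqref{defc} for small $t>0$, so $U'$ is empty. For $i\notin F$, let $\bar\pi(i)$ be the first action on a shortest such path to $F$. This gives (b) and (c).
\end{proof}

\subsection{Proof of Lemma~\ref{l:rec}}

\begin{proof}
Let $(i,m)$ and $(i',m')$ lie in the class. Some word of signals takes the memory from $m$ to $m'$. Since $h<1$ and the sensor is positive, there is a positive probability that, from $(i,m)$, the state stays at $i$ while this word is emitted. So $(i,m')$ lies in the class. The class is therefore a product $C\times\mathcal M$.

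Let $B$ be the set of actions prescribed on $\mathcal M$. Every pair in $C\times B$ occurs in the class. Since the class is closed and irreducible, $(C,B)$ is a component. Under the stationary law, $0=\E\,u(\omega_{n+1})-\E\,u(\omega_n)=h\,\E\,L_{a_n}u(\omega_n)$ for every $u$. This is the last assertion.
\end{proof}

\subsection{Proof of Lemma~\ref{l:delay}}

We begin with estimates that also serve in the next two subsections. Let $D_{\min}$ and $D_{\max}$ be the extreme values of $D_a(j\|i)$ over all $a$ and $i\ne j$. Define
\[
I^{j,i}_{u,n}=\sum_{t=u}^nD_{a_t}(j\|i).
\]
Condition on $\G_u$, and fix a path of states $\zeta=(\zeta_u,\dots,\zeta_n)$ with $J$ jumps. Let $Q_\zeta$ be the law of $(s_u,a_u,\dots,s_n,a_n)$ when the strategy is fed signals $s_t\sim f(\cdot\mid\zeta_t,a_{t-1})$. Each jump has probability at most $h$, whatever the action. So for every event $\mathcal E$ concerning these signals and actions,
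\begin{equation}\label{path}
\P\big((\omega_u,\dots,\omega_n)=\zeta,\ \mathcal E\mid\G_u\big)\le h^JQ_\zeta(\mathcal E).
\end{equation}

Consider an interval of $m$ stages on which $\zeta$ equals $j$. Let $i\ne j$, and compute $Z=Z^{j,i}$ and $I=I^{j,i}$ over this interval. Under $Q_\zeta$, the variable $Z-I$ is within $D_{\max}$ of a sum of $m$ bounded martingale differences. Also $I\ge mD_{\min}$. Azuma's inequality gives, for all $x>0$,
\begin{equation}\label{azuma}
Q_\zeta(|Z-I|\ge x)\le Ke^{-x^2/(Km)},\qquad Q_\zeta\Big(Z\le\frac I{1+\delta/2}\Big)\le Ke^{-m/K}.
\end{equation}
Over the same interval $\exp(Z^{i,j})$ has mean $1$, so
\begin{equation}\label{markov}
Q_\zeta(Z^{i,j}\ge x)\le e^{-x}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:delay}]
For $i\ne j$ and $t<n\le t+N$, define the event
\[
\mathcal J^{i,j}_{t,n}=\big\{\omega_t=i,\ \ \omega_{t+1}=\dots=\omega_n=j,\ \ Z^{j,i}_{t+1,n}\le(1-\delta)\ell\big\}.
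\]
Condition on $\G_{t+1}$, on the event of a jump from $i$ to $j$ at stage $t$. By \eqref{path} and \eqref{azuma}, with probability $1-o(1)$ there is no jump in the next $N$ stages and $|Z^{j,i}_{t+1,n}-I^{j,i}_{t+1,n}|\le\delta\ell$ for all $n\le t+\ell/D_{\min}$. In that case $\mathcal J^{i,j}_{t,n}$ occurs for every $n$ with $I^{j,i}_{t+1,n}\le(1-2\delta)\ell$. The numbers $D_{a_n}(j\|i)$ over these $n$ add up to at least $(1-2\delta)\ell-D_{\max}$. Hence, for small $h$,
\[
\E\sum_n\one_{\mathcal J^{i,j}_{t,n}}D_{a_n}(j\|i)\ge(1-3\delta)\,\ell\;\P(\omega_t=i,\ \omega_{t+1}=j).
\]
Multiply by $k(i,j)$ and sum over $i\ne j$ and $t\le T$:
\begin{equation}\label{sumJ}
\E\sum_{i,j,t,n}\one_{\mathcal J^{i,j}_{t,n}}\,k(i,j)\,D_{a_n}(j\|i)\ge(1-3\delta)\,\eps\,\E\sum_{t\le T}r(\omega_t,a_t).
\end{equation}

On $\mathcal J^{i,j}_{t,n}$, the definition of $k$ gives
\[
k(i,j)\,D_{a_n}(j\|i)\le\rho(\omega_n,a_n)+K\,\one\{a_n\notin H(i)\}.
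\]
For fixed $n$ the events $\mathcal J^{i,j}_{t,n}$ are disjoint, because each one specifies the last jump before $n$. So the terms $\rho$ contribute at most $\E\sum_{n\le T+N}\rho(\omega_n,a_n)$ to the left side of \eqref{sumJ}.

For the other terms, take a play up to $a_n$ that belongs to $\mathcal J^{i,j}_{t,n}$. Replace $\omega_{t+1},\dots,\omega_n$ by $i$, and keep all signals and actions. This map is injective. The probability of the original play is at most
\[
h\,e^{(1-\delta)\ell}(1-h)^{-N}\le2h^\delta
\]
times that of its image. Therefore
\[
\P\big(\mathcal J^{i,j}_{t,n},\ a_n\notin H(i)\big)\le2h^\delta\,\P\big(a_n\notin H(\omega_n)\big).
\]
For each $n$ there are at most $|\Omega|^2N$ triples $(i,j,t)$, and $2K|\Omega|^2Nh^\delta\le h^{\delta/2}$ for small $h$. The lemma follows from \eqref{sumJ}.
\end{proof}

\subsection{Proof of Lemma~\ref{l:track}}

\begin{proof}
Call stage $n$ \emph{correct} if $z_n=\omega_n$. Call it \emph{delayed} if the last jump before $n$ occurred at some stage $t$ and went from $i$ to $j$, and
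\[
z_n=i,\qquad y_n=j,\qquad I^{j,i}_{t+1,n}\le(1+\delta)\ell.
\]
All other stages are \emph{bad}. Let $n\ge N$ and condition on $\G_{n-N+1}$. We apply \eqref{path} to the paths $\zeta$ over the last $N$ stages.

\emph{No jump.} Let the state be $i$. By \eqref{azuma}, $Q_\zeta(y_n\ne i)\le Ke^{-M/K}$ and $Q_\zeta(y'_n\ne i)\le Ke^{-N/K}$. If $y'_n=i$ and $z_n\ne i$, then $Z^{j,i}_{u,n}\ge\ell+\log N$ for some $j\neq i$ and some $u\in(n-N,n]$. By \eqref{markov}, this has probability at most $|\Omega|h$. Hence $Q_\zeta(z_n\ne i)\le Kh$. The paths with a jump have total probability at most $Nh$, so (a) follows.

\emph{One jump.} Suppose that $\zeta$ goes from $i$ to $j$ and spends its last $m$ stages in $j$. The paths with $m<M$ have total probability at most $|\Omega|Mh$. Let $m\ge M$. By \eqref{azuma}, outside an event of $Q_\zeta$-probability $Ke^{-M/K}$, the following hold:
\begin{itemize}
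\item $y_n=j$;
\item over the last $m$ stages, $Z^{j,i'}>I^{j,i'}/(1+\delta/2)$ for every $i'\ne j$;
\item if $m\le\ell^{3/2}$, then $y'_n=i$.
\end{itemize}
For the third point, the first $N-m$ signals favour $i$ over every other state by at least $D_{\min}(N-m)/2$, while the last $m$ signals contribute $O(m)=o(N)$.

Suppose that these three properties hold. If $m>\ell^{3/2}$, then either $y'_n=j$ or the threshold $\ell+\log N$ is exceeded, so $z_n=j$. If $m\le\ell^{3/2}$ and $z_n\ne j$, then $z_n=i$ and the threshold is not reached. In that case, over the last $m$ stages,
\[
I^{j,i}\le(1+\delta/2)(\ell+\log N)\le(1+\delta)\ell,
\]
so the stage is delayed. In no case is it bad.

\emph{Two or more jumps.} These paths have total probability at most $(Nh)^2$.

Adding the three cases, we get
\begin{equation}\label{bad}
\P(n\text{ is bad}\mid\G_{n-N+1})\le Kh+|\Omega|Mh+KNhe^{-M/K}+(Nh)^2\le Kh\sqrt\ell.
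\end{equation}
For $M\le n<N$ we have $z_n=y_n$, so $\P(n\text{ is bad})\le Mh+Ke^{-M/K}=o(1/N)$. Thus the expected number of bad stages $n<N$ is at most $M+1$. For $n\ge N$, the event $\{n<\tau\}$ is contained in $\{n-N+1<\tau\}\in\G_{n-N+1}$. By \eqref{bad}, the expected number of bad stages before $\tau$ is at most $K\sqrt\ell\,(1+h\E\tau)$.

Now use the tracking strategy. A correct stage has $\rho(\omega_n,a_n)=0$, by admissibility. A delayed stage has $\rho(\omega_n,a_n)=k(i,j)D_{a_n}(j\|i)$. So the delayed stages that follow one jump from $i$ to $j$ contribute at most $(1+\delta)\ell\,k(i,j)$ in total. The expected sum of $k(\omega_t,\omega_{t+1})$ over the jumps at stages $t<\tau$ equals $h\,\E\sum_{t<\tau}r(\omega_t,a_t)$. This proves (b).
\end{proof}

\subsection{Proof of Lemma~\ref{l:commit}}

\begin{proof}
By Lemma~\ref{l:vc}, the set $F$ is closed under $\bar\pi$ and is reached almost surely. So there is a constant $K_0$ such that the fully observed chain of $G_h$ under $\bar\pi$ is in $F$ after $T=\lceil K_0/h\rceil$ stages with probability at least $3/4$, from any state.

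Condition on $\G_u$ and couple the actual states with this chain. They can separate only when the clock rings at a stage with $a_n\ne\bar\pi(\omega_n)$. By Lemma~\ref{l:track}(a), this happens within $T$ stages with probability at most $h(N+o(T))=o(1)$. By the same lemma, with probability $1-o(1)$, the $N$ stages starting at $u+T$ contain no jump and satisfy $y_n=z_n=\omega_n$. Hence $\P(\tau\le u+T+N\mid\G_u)\ge1/2$ for small $h$. It follows that $\E\tau=O(1/h)$.

The action $\bar\pi(\iota)\in B_\iota$ is played at each of the $N$ stages before $\tau$. If the state equals $\iota$ at one of these stages, then $\omega_\tau\in C_\iota$. So it suffices to bound $\P(\mathcal W_\tau)$, where $\mathcal W_n$ is the event that some state $i$ satisfies $y_t=i\ne\omega_t$ for all $t\in[n-N,n-1]$.

Condition on $\G_{n-N}$. The paths on this interval with three or more jumps have total probability at most $(Nh)^3$. There are at most $KN^2$ other paths. Each is constant, say equal to $j$, on a stretch of length at least $N/4$ made of consecutive blocks of length $M$. On $\mathcal W_n$ we have $i\ne j$, and $Z^{j,i}\le0$ on each block, hence on the whole stretch. By \eqref{azuma}, this has $Q_\zeta$-probability at most $Ke^{-N/K}$. Thus $\P(\mathcal W_n\mid\G_{n-N})\le2(Nh)^3$ for small $h$, and
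\[
\P(\mathcal W_\tau)\le2(Nh)^3\sum_{n>N}\P(\tau>n-N)\le2(Nh)^3\,\E\tau=o(h).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th2}}

Suppose that (ii) holds. Each signal then reveals the law $f(\omega)$. Conversely, a decision maker who is told $f(\omega)$ can simulate the signal. So $V$ is the value function of a POMDP with the deterministic signal $\omega\mapsto f(\omega)$. By \cite[Corollaries~2 and~3]{Nov26}, it is nondecreasing and has a limit at $0$.

It remains to prove the last assertion of the theorem. For $\delta<1/2$, it shows that (i) implies (ii).

\subsection{Construction of the POMDP}

There are four \emph{core} states $(x,e)\in\{0,1\}^2$, where $x$ is the \emph{label} and $e$ the \emph{parity}. The other states are $o,d,d',\top,\bot$. State $d'$ emits $\nu$ and all others emit $\mu$. The states $\top$ and $\bot$ are absorbing. The payoff is $1$ in $\top$ and $0$ elsewhere. The initial state is $(0,0)$.

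The parameters $\beta,\eta\in(0,1/2)$ are chosen below. There are seven actions. In states other than $d'$ they act as follows, and they leave the state unchanged in all unlisted cases.
\begin{itemize}
\item $\act{shoot}$ sends $(0,e)$ to $(1,e)$ with probability $1-\beta$ and to $d$ with probability $\beta$. It sends $(1,e)$ to $\bot$.
\item $\act{flip}_e$, for $e=0,1$, sends $(x,e)$ to $(x,1-e)$ with probability $\eta^{2-x}$, and to $o$ otherwise.
\item $\act{cash}$ sends $(0,e)$ to $\bot$. It sends $(1,e)$ to $\top$ with probability $\delta$, and to $o$ otherwise.
\item $\act{restart}$ sends $o$ to $(0,0)$.
\item $\act{enter}$ sends $d$ to $d'$, and $\act{leave}$ sends $d$ to $\bot$.
\end{itemize}
The transitions from $d'$ depend on the two laws.
\begin{itemize}
\item Case 1: $\operatorname{supp}\nu\subset\operatorname{supp}\mu$. Then $\act{leave}$ sends $d'$ to $o$ or $d$ with probability $1/2$ each. All other actions send $d'$ to $d$.
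\item Case 2: $\operatorname{supp}\nu\not\subset\operatorname{supp}\mu$. Then $\act{leave}$ sends $d'$ to $o$. All other actions send $d'$ to $\bot$.
\end{itemize}

The noise enters only through the following lemma.

\begin{lemma}\label{l:gadget}
There are $c_1\in(0,1]$ and $c_2>0$, depending only on $\mu$ and $\nu$, such that the following holds for $h\le1/2$. Starting from $d$, every strategy fails to reach $o$ with probability at least $c_1h$. Some strategy that uses only $\act{enter}$ and $\act{leave}$ fails with probability at most $c_2h$.
\end{lemma}

\subsection{Proof of Theorem~\ref{th2} modulo Lemma~\ref{l:gadget}}

\begin{proof}
Choose $\beta$ so small that $(1+c_2)\sqrt\beta\le\delta^2(1-\beta)$, and let $\eta=(c_1\beta/2)^2$. The payoff of a strategy is its probability of reaching $\top$.

\emph{Durations with a high value.} Let $h=\eta^m/\sqrt\beta$ with $m$ large. Consider the following block of play. Play $\act{shoot}$ once. Play $m$ runs of length $T$ of $\act{flip}_0,\act{flip}_1,\act{flip}_0,\dots$ in turn. Then play $\act{cash}$, the strategy of Lemma~\ref{l:gadget}, and $\act{restart}$, each for $T$ stages.

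Start the block from $(0,0)$ and let $T\to\infty$. The probability of reaching $\top$ tends to
\[
W=\delta(1-\beta)h\eta^m=\delta(1-\beta)\eta^{2m}/\sqrt\beta.
\]
The probability of ending neither in $\top$ nor in $(0,0)$ has upper limit at most
\[
L=\eta^{2m}+c_2\beta h^2=(1+c_2)\eta^{2m}\le\delta W.
\]
Repeating the block forever gives $V(h)\ge W/(W+L)\ge1-\delta$.

\emph{Durations with a low value.} Put $\xi=(1-\beta)h/(1-h)$. Choose $h\le\beta$ with $\xi=\eta^{m+1/2}$ for an integer $m$. Such durations accumulate at $0$, and they satisfy $\xi\le h$.

Fix a pure strategy. A \emph{round} begins at stage $1$ and after each move from $o$ to $(0,0)$. It ends when $o$ or $\top$ is reached. It is \emph{won} if it ends in $\top$, and \emph{lost} if it never ends. Given the past at the start of a round, let $W$ and $L$ be the probabilities of these two events. We show that $W\le\delta L$. Summing over the rounds then gives $V(h)\le\delta$, because at most one round is lost.

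Generate the play with separate independent random sources inside and outside the core. Fix the signals to be emitted in the core. Fix also the clock variables to be used in the core for actions other than $\act{shoot}$. It suffices to prove $W\le\delta L$ under this conditioning. As long as the state stays in the core, the actions and the parity are now deterministic. They form a sequence of shots and effective flips, which stops at the first $\act{cash}$ at which the clock rings. If there is no such stage, or no shot before it, then $W=0$.

Otherwise, suppose that there are $n\geq1$ shots, and that $m_k$ effective flips follow shot $k$. Let $q_0,q_1$ be the probabilities of still being in the core with label $0$ and $1$. A shot and an effective flip act on them by
\[
(q_0,q_1)\mapsto(1-h)(q_0,\,q_1+\xi q_0)\qquad\text{and}\qquad(q_0,q_1)\mapsto(\eta^2q_0,\,\eta q_1),
\]
respectively. Put $x_k=\xi\eta^{-m_k}$ and $X=\sum_kx_k$, and let $w$ be the final value of $q_0$. The final value of $q_1$ is $wX$. Just before shot $k$,
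\[
q_0\ge w\,(x_k/\xi)^2,\qquad q_1\ge w\,(x_k/\xi)\sum_{l<k}x_l.
\]
This shot loses the round directly with probability $hq_1$. By Lemma~\ref{l:gadget}, it also loses it through $d$ with probability at least $c_1\beta h^2q_0$. The final $\act{cash}$ loses with probability $w$. Since $\xi\le h$,
\[
W=\delta wX,\qquad L\ge w\Big(1+c_1\beta\sum_kx_k^2+\sum_{l<k}x_lx_k\Big).
\]

We check that the bracket is at least $X$. Let $\bar x=\max_kx_k$. If $\bar x\le X/2$, then $\sum_{l<k}x_lx_k\ge X^2/4$, and $1+X^2/4\ge X$. Suppose instead that $X<2\bar x$. By the choice of $\xi$, either $\bar x\le\sqrt\eta$ or $\bar x\ge1/\sqrt\eta$. In the first case $X\le1$. In the second case $c_1\beta\bar x^2=2\sqrt\eta\,\bar x^2\ge2\bar x>X$. Thus $W\le\delta L$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:gadget}}

\begin{proof}
Stop the play when it reaches $o$ or $\bot$. For the first assertion it suffices to find $\alpha\in(0,1]$ such that $\P(\bot)\ge\alpha h\,\P(o)$ under every strategy. One can then take $c_1=\alpha/2$.

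\emph{Case 1.} Choose $\alpha$ with $\mu\ge\alpha\nu$. From either of $d,d'$ and under any action, the next state is $d$ with probability at least $h/2$. So after every history, the posterior probabilities satisfy $p(d)\ge(\alpha h/2)\,p(d')$. The play stops only through $\act{leave}$. This action reaches $\bot$ with probability $hp(d)$ and $o$ with probability $hp(d')/2$. Hence $\P(\bot)\ge\alpha h\,\P(o)$.

For the second assertion, choose $s$ with $\chi=\mu(s)/\nu(s)\in(0,1)$. After $\act{enter}$ and the signal $s$, the odds $t=p(d)/p(d')$ become at most $\min\{1/h,\ \chi(t+2h)\}$. So there is $T$ such that $T$ consecutive steps of this kind bring the odds below $2h/(1-\chi)$, from any initial value. Repeat the following block: play $\act{enter}$ $T$ times, and if all $T$ resulting signals are $s$, play $\act{leave}$ once. The play stops almost surely, and $\P(\bot)\le\frac{4h}{1-\chi}\P(o)$.

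\emph{Case 2.} Choose $s$ with $\alpha=\min(\mu(s),\nu(s))>0$. Suppose that $\act{enter}$ is played in $d$. The next state and signal are $(d,s)$ with probability at least $\alpha h$, and $(d',s)$ with probability at least $\alpha h$. The decision maker cannot distinguish these outcomes. In one of them, his next action leads to $\bot$ if the clock rings. So
\[
\P(\bot)\ge\alpha h^2\sum_n\P(\omega_n=d,\ a_n=\act{enter})=\alpha h\,\P(d'\text{ is reached})\ge\alpha h\,\P(o).
\]

For the second assertion, choose $s'$ with $\nu(s')>0=\mu(s')$. Play $\act{enter}$ until $s'$ appears, and $\act{leave}$ afterwards. The expected number of stages at which $\act{enter}$ is played in $d'$ is at most $1/\nu(s')$. So the failure probability is at most $h/\nu(s')$.
\end{proof}

\section{Proof of Theorem~\ref{th3}}

\subsection{Construction of the POMDP}

Let $\eta=10^{-6}$ and $A=\{a,b\}$. The states form six zones. Different zones use disjoint sets of signals, so the current zone is observed. Each one-state zone has a single signal.
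\begin{itemize}
\item The initial state $o$. Both actions lead to $x_1$ or $x_2$, with probability $1/2$ each.
\item The \emph{test zone} $\{x_1,x_2,d_1,d_2,d_3\}$, with signals $s$ and $t$. The respective probabilities of $s$ are $\eta,\ \eta^2,\ 0,\ 1/2,\ 2/3$.
Action $a$ sends $x_1$ and $x_2$ to $d_1$, and it sends $d_1\to d_2\to o$ and $d_3\to\bot$.
Action $b$ sends $x_1$ to $u_a$ or $d_3$, and $x_2$ to $w_*$ or $d_3$, with probability $1/2$ each. It sends $d_3$ to $o$, and $d_1,d_2$ to $\bot$.
\item The \emph{reward zone} $\{u_a,u_b\}$. Each state emits its own name or a common signal, with probability $1/2$ each. The \emph{right} action is $a$ in $u_a$ and $b$ in $u_b$, and it leads to the other state of the zone. The wrong action leads to $o$.
\item The state $w_*$. Both actions lead to $w_0$.
\item The \emph{trap} $\{w_0,w_1,w_2\}$. Its states emit three distinct fully supported laws on two signals. Action $b$ sends $w_0\to w_1\to w_2\to\bot$. Action $a$ sends $w_0$ and $w_1$ to $w_*$, and $w_2$ to $o$.
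\item The absorbing state $\bot$.
\end{itemize}
The payoff is $1$ in the reward zone and $0$ elsewhere. The sensor is separating. Call a strategy \emph{safe} if it avoids $\bot$ almost surely.

\begin{lemma}\label{l:zones}
Let $h\le1/2$.
\begin{enumerate}[(a)]
\item From $u_a$, the expected time to reach $o$ is at most $4h^{-2}$ under every strategy, and at least $h^{-2}$ under some strategy.
\item From $w_*$, the expected time to reach $o$ is at least $h^{-3}$ under every safe strategy, and at most $3h^{-3}$ under some safe strategy.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{th3} modulo Lemma~\ref{l:zones}}

\begin{proof}
A \emph{cycle} runs from one entry into $o$ to the next.

\emph{The durations $h=\eta^m$.} In the test zone, play $a$, except that if the first $m$ signals of the visit are all $s$, play $b$ from then until the zone is left. After these signals the state is $x_1$ or $x_2$, so this rule is safe. Elsewhere use the strategies of Lemma~\ref{l:zones}.

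For large $m$, a cycle visits the reward zone with probability $\frac14(1-h)^{m-1}h\ge h/8$. So its expected total payoff is at least $1/(8h)$. It visits $w_*$ with probability at most $h^2/4$, and the test zone is left after at most three rings. So its expected time outside the reward zone is at most
\[
\frac1h+\frac3h+\frac{h^2}4\cdot\frac3{h^3}=\frac{38}{8h}.
\]
The renewal-reward theorem gives $V(h)\ge1/39$.

\emph{The durations $h=\eta^{m+1/2}$.} Consider a pure safe strategy and a visit to the test zone. The states $x_1,x_2$ keep a positive posterior throughout the visit. Safety has two consequences.
\begin{enumerate}
\item Once $b$ is played, $d_3$ has a positive posterior for the rest of the visit. So $b$ must be played until the zone is left.
\item If $a$ is followed by the signal $t$, then $d_1$ has a positive posterior, so the next action is $a$. After that, $d_2$ has a positive posterior for the rest of the visit. So $b$ is never played.
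\end{enumerate}
Thus $b$ can first be played only after signals $s\,s^n$ or $t\,s^n$ with $n\geq0$. Given the history before the visit, the strategy does this after at most one word of each type.

Fix such a word, and let $z$ be $\eta$ raised to the number of its letters $s$. Let $p$ be the probability of seeing the word and then entering the reward zone. Then $p\le z$. Comparing the likelihoods under $x_1$ and $x_2$, the probability of seeing the word and then entering $w_*$ is at least $zp$. By Lemma~\ref{l:zones}, the word contributes at most $4ph^{-2}$ to the expected payoff of the cycle. It contributes at least $zph^{-3}$ to the expected time spent in $w_*$ and the trap.

By the choice of $h$, either $z\le\sqrt\eta\,h$ or $z\ge h/\sqrt\eta$. Accordingly,
\[
4ph^{-2}\le4\sqrt\eta\,h^{-1}\qquad\text{or}\qquad4ph^{-2}\le4\sqrt\eta\,zph^{-3}.
\]
The expected time spent in $o$ is $h^{-1}$, and there are at most two words. So the expected payoff of a cycle is at most $8\sqrt\eta$ times its expected length.

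Finally, take a finite-memory strategy and a recurrent class with positive average payoff. The class avoids $\bot$, and it enters $o$ infinitely often by Lemma~\ref{l:zones}(a). The continuation strategy from each such entry is pure and safe. So the average payoff of the class is at most $8\sqrt\eta=1/125$. By Fact~\ref{fact}, $V(h)\le1/125$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:zones}}

\begin{proof}
(a) If the current action is wrong, the zone is left with probability $h$. If it is right, each of the two states occurs next, together with the common signal, with probability at least $h/2$. The next action is wrong in one of them. So from any stage, the zone is left within two stages with probability at least $h^2/2$. This gives the upper bound.

For the lower bound, play the action matching the last name observed, starting with $a$. Let $\tau$ be the time spent in the zone. A wrong action requires an earlier jump within the zone, with only common signals since the last one. Each jump therefore causes at most $\sum_{k\ge1}2^{-k}=1$ wrong action in expectation. The expected number of jumps is at most $h\E\tau$. Hence $1=h\,\E(\text{number of wrong actions})\le h^2\E\tau$.

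(b) After two uses of $b$ in one visit to the trap, $w_2$ has a positive posterior for the rest of the visit. So a safe strategy uses $b$ at most twice per visit, and a visit ends in $o$ with probability at most $h^2$. Each visit is preceded by a stay in $w_*$ of mean $1/h$. This gives the lower bound.

For the upper bound, play $b,b,a,a,\dots$ in each visit. This is safe and succeeds with probability $h^2$. Each attempt, including the stay in $w_*$, has mean length $2/h+2\le3/h$.
\end{proof}

\section{Concluding remarks}

\subsection{Uncontrolled transitions}\label{s:unc}

Let $P$ be irreducible and independent of the action, with stationary law $p$. Let the sensor be regular and action-independent. Take $A=\Omega$ and $g(i,a)=\one\{a=i\}$. Then $1-V(h)$ is the least long-run frequency of errors in guessing the state. The only tight component is $(\Omega,A)$, we have $B^*(i)=\{i\}$, and $\rho_b\ge0$ forces $b$ to be constant. Theorem~\ref{th1} becomes
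\[
1-V(h)=\Big(\sum_ip(i)\sum_{j\ne i}\frac{P(j\mid i)}{D(j\|i)}+o(1)\Big)\,h\log(1/h).
\]
This is the formula of \cite{KZ96} for finite signal sets.

\subsection{Irreversible errors}

With control, the whole loss can be incurred before any component is reached.

\begin{example}
The states are $1,2,\top,\bot$, the last two being absorbing. The payoff is $1$ in $\top$ and $0$ elsewhere. Action $a$ sends $1\to2\to\bot$. Action $b$ sends $1\to\bot$ and $2\to\top$. The initial state is $1$. For any regular sensor, $v(1)=1$ and $c(1)=1/D_a(2\|1)$, although $\kappa(E)=0$ for every component.

Now add a third action that freezes the state. It is of no use under full observation. It has zero regret in both states $1$ and $2$, so $k(1,2)=0$ and $c(1)$ drops to $0$.
\end{example}

\subsection{Questions left open}

Theorem~\ref{th2} treats a family of laws and leaves the state space free. For a fixed state space and a fixed non-regular sensor, we do not have a criterion for $V(h)$ to converge under all transitions and payoffs. For regular sensors, we do not know whether $V$ is always nonincreasing near $0$.

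\end{document}
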